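\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\bar{\theta}}
\newcommand{\eps}{\varepsilon}

\title{Screening under Advanced AI:\\ When Contests Separate, Pool, or Sort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does sufficiently capable AI make a contest useless for screening? In the model of Qiu, Yu and Xu (2026), agents divide effort between \emph{creation}, whose return depends on private ability, and \emph{mechanization}, which AI improves. Their central result is that types separate when AI is weak and pool when it is strong. We give necessary and sufficient conditions, for symmetric monotone equilibria with smooth primitives and positive baseline effort. First, we determine for each type and each AI capability whether that type creates under every distribution of evaluation noise, under some, or under none. This yields the exact threshold for separation regardless of noise. Second, under a curvature condition on costs, we characterize the limit of advanced AI. For power-like technologies, rankings become uninformative in all equilibria and for all fixed prizes if and only if the evaluation asymptotically cannot distinguish mean performance $\mu$ from $\mu+\sqrt{\mu}$. They become perfectly accurate if and only if it resolves every fixed fraction of that gap. Neither condition depends on whether creative effort survives. The pooling claim is therefore false as stated. We give conditions that restore it, and we locate the transition when prizes are convex and noise is asymptotically Gaussian of critical size.
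\end{abstract}

{\small\textbf{\textit{Keywords---}} contests, screening, pooling, evaluation noise, artificial intelligence}

\section{Introduction}\label{sec:intro}

Employers, funders and competition platforms learn about people by ranking their work. Generative artificial intelligence (AI) threatens this practice because it raises everyone's output through a channel that requires no expertise. It is natural to expect that expertise will eventually stop being used, and that rankings will then stop revealing it. These are two separate predictions. This paper asks when each of them holds.

We work in the contest model of \citet{qyx}, henceforth QYX. Players with private types exert creative effort, which is more productive for higher types, and mechanistic effort, whose productivity rises with AI capability $\gamma$. They earn their noisy score plus a prize that depends on its rank. The central result of QYX, their Proposition~2, asserts that there are two thresholds. Below the first, interior equilibria strictly separate types. Above the second, nobody creates and all types pool. Both are offered as sufficient conditions, and neither depends on the evaluation noise.

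We keep their solution concept, symmetric monotone equilibrium, and assume smooth primitives and positive effort in the absence of prizes. Our first result (Proposition~\ref{prop:create}) covers every capability and every type. We define an explicit \emph{creation barrier} $D(\theta,\gamma)$, the payoff that type $\theta$ must give up before creative effort becomes worth using. The type creates under every noise distribution exactly when this barrier is zero. He creates under some noise distribution exactly when it is less than the average prize that types above him would receive in a ranking by ability. This gives the exact range of capabilities for which separation is guaranteed, and the exact range for which crowding out is guaranteed.

Our main result (Proposition~\ref{prop:main}) concerns advanced AI, with prizes held fixed, under a curvature condition on costs. For power-like technologies it takes a simple form. If typical performance is $\mu$, all competition takes place in a band whose width is of order $\sqrt\mu$. Screening collapses in all equilibria and for all prizes if and only if the evaluation cannot detect differences of that size. Screening becomes perfect if and only if the evaluation detects every fixed fraction of such a difference. Thus noise proportional to performance destroys screening, while noise with variance $o(\mu)$ makes the ranking by score converge to the ranking by ability. For asymptotically Gaussian noise with variance of order $\mu$ and convex prizes, Proposition~\ref{prop:critical} identifies the constant at which collapse begins.

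It follows that the pooling half of QYX's proposition needs further hypotheses. Two steps in its proof fail. It treats equilibrium performance as bounded when $\gamma\to\infty$, although performance diverges. It also infers a common action from a common objective, which requires a unique maximizer. Example~\ref{ex:main} satisfies all the assumptions of that proposition and shows that each gap matters. Proposition~\ref{prop:main} supplies hypotheses under which the conclusion is correct.

One qualification applies to the sorting result. When nobody creates, types are indifferent among the equilibrium actions, and sorting relies on the restriction to monotone equilibria. The nonexistence of a pooled equilibrium does not rely on it. When every type's creation barrier is zero, monotonicity is automatic.

\subsection{Literature Review}

The model, its reduction to a choice of mean performance, and the existence of a monotone equilibrium are due to QYX, who build on the multitask framework of \citet{hm} and on \citet{reny}. Other recent models of screening with AI include \citet{qianyu}, \citet{palpark} and \citet{leung}. Selection accuracy in contests with risk taking is studied by \citet{hk} and \citet{fangnoe}.

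Our analysis of advanced AI relates to work on tournaments with little noise. It has been known since \citet{lr} that identical players may then have no symmetric pure equilibrium; see also \citet{mtv}. \citet{cg00} and \citet{ewerhart} connect such contests to the all-pay auction. In the context of AI, \citet{gillnorman} show that cheap compute can tighten a contest between two identical players until its pure equilibrium disappears. Their model has no hidden types, and compute changes the noise itself. Here the noise family is fixed, AI changes the curvature of costs, and we characterize the noise families under which rankings remain informative.

Several of our tools come from elsewhere. The noise that attains our bound on creation imitates an all-pay contest with a cap, as in \citet{cg98}, \citet{gms} and \citet{lln}. The bound itself is a feasibility inequality of the kind in \citet{border}. The fixed-point argument uses the distributional strategies of \citet{mw}. The uniqueness step in Proposition~\ref{prop:critical} is the monotonicity argument of \citet{ll}, applied to rank-based rewards by \citet{bz}. The idea that types can stand in for randomization goes back to \citet{harsanyi}.

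\section{Model}\label{sec:model}

There are $N\ge2$ players. Their private types are independent draws from a continuous, strictly increasing distribution function $F$ on $\Theta=[\tl,\tu]$. A player of type $\theta$ who exerts creative effort $a\ge0$ and mechanistic effort $b\ge0$ pays $c(a+b)$ and has mean performance
\[
\mu=\nu(a,\theta)+\xi(b;\gamma),
\]
where $\gamma>0$ is AI capability. We call $\mu$ his \emph{target}, and say that he \emph{creates} if $a>0$. Primes on $\xi$ denote derivatives in $b$.

\begin{assumption}[Technology]\label{a:tech}
\leavevmode
\begin{enumerate}
\item $\nu$ is continuous and $\nu(0,\theta)=0$. For $a>0$, the marginal product $\nu_a$ is positive, continuous, strictly decreasing in $a$ and strictly increasing in $\theta$. The limit $m(\theta):=\nu_a(0+,\theta)\in(0,\infty]$ is continuous in $\theta$.
\item $\xi$ is $C^2$, with $\xi(0;\gamma)=0$, $\xi'>0>\xi''$ and $\xi'(\infty;\gamma)=0$. Moreover, $\xi'$ is strictly increasing in $\gamma$, $\xi'(0;\gamma)\to0$ as $\gamma\to0$, and $\xi'(b;\gamma)\to\infty$ as $\gamma\to\infty$ for each $b$.
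\item $c$ is $C^2$, convex and strictly increasing, with $c(0)=0$. The limit $\kappa:=c'(\infty)\in(0,\infty]$ exceeds $\nu_a(\infty,\tu)$.
\end{enumerate}
\end{assumption}

The last inequality keeps optimal effort finite. Throughout, we consider only capabilities with $c'(0)<\max\{m(\tl),\xi'(0;\gamma)\}$, so that every type works even without prizes. This includes all large $\gamma$, and all $\gamma>0$ if $c'(0)<m(\tl)$.

A target $\mu>0$ produces a score $s$ with distribution function $H_\mu$, independently across players. A target of zero produces a score of zero.

\begin{assumption}[Noise]\label{a:noise}
For $\mu>0$, $H_\mu$ has mean $\mu$, support $\mathbb R_+$ and a bounded density. The derivative $\partial_\mu H_\mu(s)$ is nonpositive, jointly continuous, and bounded when $\mu$ ranges over a compact subset of $(0,\infty)$. For no $\mu$ does it vanish at every $s$.
\end{assumption}

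A \emph{noise family} is any family $(H_\mu)$ satisfying Assumption~\ref{a:noise}, which is a differentiable version of first-order stochastic dominance. Apart from smoothness, strictness, and the conditions that make effort positive and finite, these are the assumptions of QYX's Proposition~2.

\paragraph{Contest awards and payoffs.}
The player with the $k$th highest score receives $R_k$. We subtract the last prize from all prizes and exclude the trivial contest, so that a prize vector $\R$ satisfies $R_1\ge\dots\ge R_N=0$ and $R_1>0$. A player's payoff is his prize plus his score minus his cost. If he beats each rival independently with probability $q$, his expected prize is
\[
W(q):=\sum_{k=1}^N R_k\binom{N-1}{k-1}q^{N-k}(1-q)^{k-1}.
\]
The derivative $W'$ is $N-1$ times a binomial average of the gaps $R_k-R_{k+1}$. Hence $W$ rises from $0$ to $R_1$, with $0<W'\le(N-1)R_1$ on $(0,1)$. We call the prizes \emph{convex} if $W$ is convex. This holds when the gaps are nonincreasing in $k$, as in a winner-take-all contest. Let
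\[
\overline W(q):=\frac1{1-q}\int_q^1W(u)\,du\quad(q<1),\qquad \overline W(1):=R_1 .
\]

\paragraph{Solution concept.}
Prizes are announced first. Players then learn their types and choose efforts simultaneously. As in QYX, an \emph{equilibrium} is a symmetric pure-strategy Bayesian Nash equilibrium in which every type optimizes and the target $\mu^*(\theta)$ is nondecreasing. It is \emph{separating} if $\mu^*$ is strictly increasing, and \emph{pooled} if $\mu^*$ is constant. Its \emph{accuracy} is
\[
A:=\Pr(s_1>s_2\mid\theta_1>\theta_2)\in[\tfrac12,1].
\]

\begin{example}\label{ex:main}
Let $\Theta=[2,3]$, $\nu(a,\theta)=\theta(1-\exp(-a))$ and $\xi(b;\gamma)=2\gamma(\sqrt{1+b}-1)$. Cost is either linear, $c(e)=e$, or quadratic, $c(e)=e^2/2$. Noise is either \emph{exponential} with mean $\mu$, or \emph{truncated normal}: a unit-variance normal variable conditioned to be positive, with its location chosen to give mean $\mu$. The latter has variance at most one. All four combinations satisfy our assumptions and those of QYX's Proposition~2.
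\end{example}

\section{Equilibrium Existence and Separation}\label{sec:exist}

Following QYX, let $C(\mu,\theta)$ be the least cost at which type $\theta$ reaches target $\mu$. Let $K(\mu):=c(\xi^{-1}(\mu;\gamma))$ be the cost of reaching it by mechanization alone. We suppress $\gamma$ where possible, and assign infinite cost and marginal cost to infeasible targets.

Two levels of mechanistic effort matter. The first, $b_0$, maximizes $\xi(b;\gamma)-c(b)$. The second is the level at which creation becomes competitive,
\[
\hat b(\theta):=\min\{b\ge0:\xi'(b;\gamma)\le m(\theta)\}.
\]
The corresponding targets are $\mu_0:=\xi(b_0;\gamma)$ and $\hat\mu(\theta):=\xi(\hat b(\theta);\gamma)$.

\begin{lemma}\label{lem:cost}
Under Assumption~\ref{a:tech}, let $\mu>0$ be feasible for type $\theta$.
\begin{enumerate}
\item The cheapest allocation is unique, and has $a>0$ if and only if $\mu>\hat\mu(\theta)$. In particular, $C(\cdot,\theta)=K$ on $[0,\hat\mu(\theta)]$.
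\item The marginal cost $C_\mu$ is continuous and strictly increasing in $\mu$, and $C_\mu(\mu,\theta)\le K'(\mu)$.
\item If $\theta>\theta'$, then $C_\mu(\mu,\theta)\le C_\mu(\mu,\theta')$, strictly when $\mu>\hat\mu(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:exist}
Under Assumptions~\ref{a:tech} and~\ref{a:noise}, an equilibrium exists. In every equilibrium, the types who create form an upper interval of $\Theta$, possibly empty, on which $\mu^*$ is strictly increasing.
\end{proposition}

These two statements are essentially in QYX. We prove them in Appendix~\ref{apx:exist} because our main result needs a version of existence in which $\gamma$ is determined together with the equilibrium.

\begin{definition}[Creation barrier]
The \emph{creation barrier} of type $\theta$ is
\[
D(\theta,\gamma):=\int_0^{\hat b(\theta)}\big[c'(b)-\xi'(b;\gamma)\big]^+db .
\]
\end{definition}

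A player creates only after exerting $\hat b(\theta)$ units of mechanistic effort. The barrier adds up his losses on those units that cost more than they produce. It is zero exactly when $\xi'(b_0;\gamma)\le m(\theta)$.

\begin{proposition}[Who Creates]\label{prop:create}
Under Assumption~\ref{a:tech}, fix $\gamma$, $\R$ and a type $\theta$.
\begin{enumerate}
\item \textbf{Guaranteed Creation:} If $D(\theta,\gamma)=0$, type $\theta$ creates in every equilibrium under every noise family. If $D(\theta,\gamma)>0$, there is a noise family under which, in every equilibrium, all types in $[\tl,\theta]$ choose the same target and do not create.
\item \textbf{Attainable Creation:} If $D(\theta,\gamma)<\overline W(F(\theta))$, there is a noise family under which type $\theta$ creates in every equilibrium. If $D(\theta,\gamma)\ge\overline W(F(\theta))$, he creates in no equilibrium under any noise family.
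\end{enumerate}
\end{proposition}

Appendix~\ref{apx:create} contains the proof. A type crosses his barrier only if his expected prize pays for it. All higher types expect at least as much, so he cannot expect more than $\overline W(F(\theta))$. This bound is approached by an evaluation that ranks precisely up to a standard just above $\hat\mu(\theta)$ and barely rewards anything beyond it.

\begin{corollary}[Exact Thresholds]\label{cor:thresholds}
Under Assumption~\ref{a:tech}, fix $\R$ and let
\[
\underline\gamma:=\sup\{\gamma:\xi'(b_0(\gamma);\gamma)\le m(\tl)\}.
\]
\begin{enumerate}
\item \textbf{Strict Separation:} Every equilibrium under every noise family is separating if and only if $\gamma\le\underline\gamma$. Moreover, $\underline\gamma=\infty$ if and only if $\kappa\le m(\tl)$.
\item \textbf{Crowding Out:} No type creates in any equilibrium under any noise family if and only if $D(\tu,\gamma)\ge R_1$.
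\end{enumerate}
\end{corollary}

QYX prove separation under the stronger condition $\xi'(0;\gamma)<m(\tl)$, which reads $\gamma<2$ in Example~\ref{ex:main}. With quadratic cost, the exact threshold is $\underline\gamma=2\sqrt3$. With linear cost it is infinite: every type creates and every equilibrium is separating, however advanced AI becomes. This is a first counterexample to the pooling claim.

\section{Screening under Advanced AI}\label{sec:advanced}

The principal sees scores, so separation of targets need not tell her much. We now fix the noise family and study accuracy as $\gamma\to\infty$.

\subsection{The Scale of Competition}

Moving a distance $z$ above $\mu_0$ by mechanization sacrifices about $K''(\mu_0)z^2/2$ of payoff. A fixed prize therefore moves players over distances of order $1/\sqrt{K''}$. The next assumption says that this scale grows in a regular way.

\begin{assumption}[Curvature]\label{a:scale}
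There are a constant $M\ge1$ and a positive $C^1$ function $w$, with $w(\mu)\to\infty$ and $w'(\mu)\to0$ as $\mu\to\infty$, such that for all large $\gamma$,
\[
\frac1M\le w(\mu)^2K''(\mu)\le M\qquad\text{whenever }\tfrac12\le K'(\mu)\le2 .
\]
\end{assumption}

\begin{example}[Power-like Technologies]\label{ex:power}
Let $\xi(b;\gamma)=\gamma\phi(b)$. Suppose that as $b\to\infty$ we have $b\phi'/\phi\to\alpha\in(0,1)$, $b\phi''/\phi'\to\alpha-1$ and $bc''/c'\to\beta-1\ge0$. At $\mu=\gamma\phi(b)$ we have $K'=c'(b)/(\gamma\phi'(b))$, so $K'\ge\frac12$ forces $b\to\infty$ as $\gamma\to\infty$. Therefore, uniformly on that range,
\[
\frac{\mu K''(\mu)}{K'(\mu)}=\frac{\phi}{b\phi'}\Big(\frac{bc''}{c'}-\frac{b\phi''}{\phi'}\Big)\longrightarrow\frac{\beta-\alpha}{\alpha}.
\]
Assumption~\ref{a:scale} thus holds with $w(\mu)=\sqrt\mu$, whatever the exponents. This covers both costs in Example~\ref{ex:main}.
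\end{example}

Let $P(\mu,\mu'):=\int H_{\mu'}\,dH_\mu$ be the probability that target $\mu$ outscores target $\mu'$.

\begin{definition}[Coarse and fine noise]
A noise family is \emph{coarse} if $P(\mu+w(\mu),\mu)\to\frac12$ as $\mu\to\infty$. It is \emph{fine} if $P(\mu+\eps w(\mu),\mu)\to1$ for every $\eps>0$.
\end{definition}

Multiplicative noise, $s=\mu Z$, is coarse because $w(\mu)=o(\mu)$. Noise with variance $o(w(\mu)^2)$ is fine by Chebyshev's inequality.

\subsection{Equilibrium Regimes}

Let $\underline A(\gamma,\R)$ and $\overline A(\gamma,\R)$ be the infimum and supremum of accuracy over equilibria.

\begin{proposition}[Advanced AI and Equilibrium Regimes]\label{prop:main}
Under Assumptions~\ref{a:tech}, \ref{a:noise} and~\ref{a:scale}, the following hold as $\gamma\to\infty$.
\begin{enumerate}
\item \textbf{Collapse:} $\overline A(\gamma,\R)\to\frac12$ for every $\R$ if and only if the noise is coarse. If it is not coarse, then for every $\R$ and every sufficiently large constant $t$, $\limsup\overline A(\gamma,t\R)>\frac12$.
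\item \textbf{Perfect Sorting:} If the noise is fine, then $\underline A(\gamma,\R)\to1$ for every $\R$. If it is not fine, then $\liminf\overline A(\gamma,\R)<1$ for every $\R$.
\item \textbf{Complete Pooling:} Fix $\R$. If $\kappa>m(\tu)$, then for large $\gamma$ no type creates in any equilibrium. If in addition $H_\mu(s)$ is twice differentiable in $\mu$ and $w(\mu)^2\sup_s|\partial^2_\mu H_\mu(s)|\to0$ as $\mu\to\infty$, then for large $\gamma$ every equilibrium is pooled.
\end{enumerate}
\end{proposition}

Appendix~\ref{apx:advanced} contains the proof. Creation contributes a bounded amount to performance, while competition spreads over a band of growing width $w$. Differences in cost across types therefore cease to matter, whether or not anyone creates. Under coarse noise, the evaluation cannot see across the band. Under fine noise, a player can overtake everyone at or below his target at negligible cost. Each type then secures nearly the prize he would get in a ranking by ability. Those claims exhaust the prize budget, so the actual ranking must be nearly that one.

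The necessity of coarse noise takes a different argument, because an evaluation may be sensitive only near a sparse set of performance levels. We show that each such level, if large enough, is the median target of an equilibrium at some capability. Multiplying prizes by $t$ multiplies the gain from stepping above the median by $t$, while the cost of the step grows at most like $\sqrt t$.

Table~\ref{tab:example} applies these results to Example~\ref{ex:main}. Crowding out is neither necessary nor sufficient for collapse. The lower left cell is a second counterexample to the pooling claim, since a pooled equilibrium has accuracy $\frac12$.

\begin{table}[ht]
\centering
\caption{\bf Equilibria of Example~\ref{ex:main} as $\gamma\to\infty$}\label{tab:example}
\begin{tabular}{lll}
\toprule
 & Truncated normal noise & Exponential noise\\
\midrule
Linear cost & all create; $A\to1$ & all create; $A\to\frac12$\\[2pt]
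Quadratic cost & none create; $A\to1$ & none create; pooled\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The Role of Monotonicity.}
If $\kappa\le m(\tl)$, every selection of best responses is monotone (Appendix~\ref{apx:create}), so the restriction to monotone strategies is without loss. If nobody creates, all types are indifferent among the equilibrium targets. Randomizing over those targets with the same distribution, independently of type, is then a mixed Bayesian Nash equilibrium with accuracy $\frac12$. In that case, part~2 describes the monotone equilibria only. Any strict advantage of higher types in the marginal value of the score, however small, would force best responses to be monotone.

\subsection{Noise of Critical Size}

Between coarse and fine noise, the size of the prizes matters. Let $Z$ be standard normal with distribution function $\Phi$, and define
\[
J(z):=\E\,W(\Phi(Z+z)),\qquad
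\Lambda(\R):=\sup_{z\ne0}\frac{2\,[J(z)-J(0)-J'(0)z]}{z^2}.
\]
This constant is finite because $J''$ is bounded. It is positive because $J$ is bounded and $J'(0)>0$.

\begin{proposition}[The Transition]\label{prop:critical}
Under Assumptions~\ref{a:tech}, \ref{a:noise} and~\ref{a:scale}, suppose that $w^2K''/K'\to\lambda>0$ as $\gamma\to\infty$, uniformly where $\frac12\le K'\le2$. Suppose also that under $H_\mu$, $(s-\mu)/w(\mu)$ converges in distribution to $\sigma Z$ as $\mu\to\infty$, with $\sigma>0$.
\begin{enumerate}
\item If $\lambda\sigma^2<\Lambda(\R)$, then $\liminf_{\gamma\to\infty}\underline A(\gamma,\R)>\frac12$.
\item If $\lambda\sigma^2>\Lambda(\R)$ and the prizes are convex, then $\overline A(\gamma,\R)\to\frac12$.
\end{enumerate}
\end{proposition}

For power-like technologies, $\lambda=(\beta-\alpha)/\alpha$. The proof, in Appendix~\ref{apx:advanced}, shows that the rescaled contest converges to a Lazear--Rosen tournament among identical players. That tournament has a pooled equilibrium exactly when $\lambda\sigma^2\ge\Lambda(\R)$.

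\subsection{Implications for Contest Design}

A principal who wants creative work must offer a prize spread $R_1>D(\tu,\gamma)$, however she designs the evaluation noise. In Example~\ref{ex:main} with quadratic cost, $\hat b(\tu)=\gamma^2/\tu^2-1$ for large $\gamma$, and hence $D(\tu,\gamma)\sim\gamma^4/(2\tu^4)$. Doubling AI capability then multiplies the required prize by about sixteen.

A principal who wants an accurate ranking faces a different problem. Under Assumption~\ref{a:scale} and monotone play, any fixed prize suffices in the limit if her evaluation is fine, and no fixed prize helps if it is coarse. In the critical Gaussian case, $\Lambda(t\R)=t\Lambda(\R)$, so a single large enough increase in prizes keeps accuracy bounded away from $\frac12$ as AI advances.

\section{Conclusion}

The loss of creative effort and the loss of information have different causes in this model. The first is governed by a barrier that can be computed from the technology and compared with the prizes. The second is governed, under our curvature condition, by the resolution of the evaluation on the scale at which players compete. We have not determined the outcome at the boundary $\lambda\sigma^2=\Lambda(\R)$, or whether convexity can be dropped from Proposition~\ref{prop:critical}. Accuracy under prizes that grow with AI capability is also left open.

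\appendix

\section{Equilibrium Existence}\label{apx:exist}

\subsection{Costs and Expected Prizes}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $\Pi(e)$ be the largest output attainable with total effort $e$. It is strictly increasing and strictly concave, and the optimal allocation is unique. By the Kuhn--Tucker conditions, an allocation is optimal exactly when each input in use has marginal product $\rho:=\max\{\nu_a(a,\theta),\xi'(b)\}$. So $a=0$ is optimal exactly when $e\le\hat b(\theta)$, which is part~1. By the envelope theorem for concave functions, $\Pi$ is $C^1$ with $\Pi'=\rho$. Since $C=c\circ\Pi^{-1}$, the marginal cost $C_\mu=c'(e)/\rho$ is continuous and strictly increasing.

Let $\theta>\theta'$. If $\mu\le\hat\mu(\theta)$, then also $\mu\le\hat\mu(\theta')$, and both marginal costs equal $K'(\mu)$. Otherwise $a>0$. We may assume that $\mu$ is feasible for $\theta'$, with allocation $(\tilde a,\tilde b)$ and marginal product $\tilde\rho$. If $\rho\le\tilde\rho$, the Kuhn--Tucker conditions give $a\ge\tilde a$ and $b\ge\tilde b$. Type $\theta$ then produces strictly more than type $\theta'$, a contradiction. Thus $\rho>\tilde\rho$. Type $\theta$ also needs no more total effort, so $C_\mu(\mu,\theta)<C_\mu(\mu,\theta')$. The same comparison with $\tilde a=0$, $\tilde b=\xi^{-1}(\mu)$ and $\tilde\rho=\xi'(\tilde b)$ gives $C_\mu\le K'$.
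\end{proof}

Since $\kappa>\nu_a(\infty,\tu)$,
\begin{equation}\label{eq:coercive}
\nu(e,\tu)+\xi(e;\gamma)-c(e)\to-\infty\quad\text{as }e\to\infty .
\end{equation}
Hence $\mu-C(\mu,\theta)$ has a unique maximizer $\mu^\dagger(\theta)$, which is continuous in $(\theta,\gamma)$. It is positive by our restriction on $\gamma$, and $\mu^\dagger(\theta)\ge\mu_0$ because $C_\mu\le K'$. Define the \emph{losses}
\[
L(\mu,\theta):=\int_{\mu^\dagger(\theta)}^\mu\big(C_\mu(z,\theta)-1\big)dz,\qquad
L_0(\mu):=\int_{\mu_0}^\mu\big(K'(z)-1\big)dz .
\]
If $D(\theta,\gamma)=0$, then $\hat\mu(\theta)\le\mu_0$. If $D(\theta,\gamma)>0$, then $\hat\mu(\theta)>\mu_0$, and Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:barrier}
\mu^\dagger(\theta')=\mu_0\ \text{ for all }\theta'\le\theta,\qquad L(\hat\mu(\theta),\theta)=L_0(\hat\mu(\theta))=D(\theta,\gamma).
\end{equation}

Targets below $\mu^\dagger(\theta)$ are strictly dominated, so we need only consider rivals whose targets are positive. The distribution function $G$ of a rival's score is then continuous and strictly increasing on $\mathbb R_+$. The expected prize from target $\mu$ is
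\begin{equation}\label{eq:g}
g(\mu)=\int W(G)\,dH_\mu=\int(1-H_\mu)\,dW(G).
\end{equation}
The measure $dW(G)$ has mass $R_1$ and full support, so $g$ is $C^1$ with $g'>0$. Type $\theta$ maximizes $g(\mu)-L(\mu,\theta)$. The first-order condition and a comparison with $\mu^\dagger$ show that every best response satisfies
\begin{equation}\label{eq:br}
\mu>\mu^\dagger(\theta),\qquad L(\mu,\theta)\le g(\mu)-g(\mu^\dagger(\theta))\le g(\mu)\le R_1 .
\end{equation}

In an equilibrium we index types by their quantile $q=F(\theta)$. We write $\mu(q)$ for the target and $y(q):=g(\mu(q))$ for the expected prize, which is nondecreasing. A player's type quantile $Q=F(\theta)$ and score quantile $U=G(s)$ are both uniform on $[0,1]$, and $y(Q)=\E[W(U)\mid Q]$.

\begin{lemma}\label{lem:prize}
In every equilibrium, $\int_0^1y=\int_0^1W$ and $y(q)\le\overline W(q)$. Moreover, for every $q$ and every target $\mu'>0$,
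\begin{equation}\label{eq:overtake}
g(\mu')\ge W(q)-(N-1)R_1\big[1-P(\mu',\mu(q))\big].
\end{equation}
\end{lemma}

\begin{proof}
The equality holds because $U$ is uniform. Next,
\[
(1-q)\,y(q)\le\E\big[W(U)\mathbf 1_{Q>q}\big]\le\int_q^1W,
\]
since among events of probability $1-q$, the integral of $W(U)$ is largest on $\{U>q\}$. At $q=1$ we have $y\le R_1$. Finally, all types below $q$ choose at most $\mu(q)$, so $G\ge qH_{\mu(q)}$. Hence $W(G)\ge W(q)-(N-1)R_1(1-H_{\mu(q)})$. Integrating against $H_{\mu'}$ gives \eqref{eq:overtake}.
\end{proof}

\subsection{Existence with a Prescribed Median}

We use two published results. A closed-graph correspondence with nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point \citep{glicksberg}. Among distributions on a compact rectangle with given marginals, the comonotone one maximizes the integral of any continuous supermodular function \citep{tchen}.

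\begin{lemma}\label{lem:median}
Let $\gamma_-\le\gamma_+$ and $\tilde\mu>0$. There are a capability $\gamma\in[\gamma_-,\gamma_+]$ and an equilibrium at $\gamma$ such that $\gamma=\gamma_+$ if $\Pr(\mu^*<\tilde\mu)>\frac12$, and $\gamma=\gamma_-$ if $\Pr(\mu^*>\tilde\mu)>\frac12$.
\end{lemma}

\begin{proof}
By \eqref{eq:coercive} and the continuity of $\mu^\dagger$, one compact interval $I\subset(0,\infty)$ contains every $\mu\ge\mu^\dagger(\theta)$ with $L(\mu,\theta)\le R_1$, for all $\theta$ and all $\gamma\in[\gamma_-,\gamma_+]$. Targets outside $I$ are worse than $\mu^\dagger(\theta)$.

Some targets in $I$ may be infeasible, so we truncate marginal cost. By \eqref{eq:g}, there is a $T$ with $g'+1<T$ on $I$ for every $G$. Put
\[
\tilde C(\mu,\theta;\gamma):=\min_{a,b\ge0}\big\{c(a+b)+T\,[\mu-\nu(a,\theta)-\xi(b;\gamma)]^+\big\}.
\]
This function is finite and continuous, and $\tilde C_\mu=\min\{C_\mu,T\}$. Thus $-\tilde C$ is supermodular in $(\mu,\theta)$. Payoffs under $C$ and $\tilde C$ agree while $C_\mu\le T$, and both decrease on the rest of $I$. They therefore have the same maximizers.

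Let $\mathcal M$ be the weakly compact convex set of probability measures on $\Theta\times I$ with first marginal $F$. Let $g_\pi(\mu)$ be the expected prize against rivals who play $\pi\in\mathcal M$. It is continuous in $\pi$ by dominated convergence and $T$-Lipschitz in $\mu$, hence jointly continuous. Set $\Gamma(\pi)=\{\gamma_+\}$ if $\pi(\mu<\tilde\mu)>\frac12$, $\Gamma(\pi)=\{\gamma_-\}$ if $\pi(\mu>\tilde\mu)>\frac12$, and $\Gamma(\pi)=[\gamma_-,\gamma_+]$ otherwise. The first two conditions define disjoint open sets, so $\Gamma$ has a closed graph. Consequently the correspondence
\[
(\pi,\gamma)\mapsto\Big(\operatorname*{arg\,max}_{\pi'\in\mathcal M}\int\big[g_\pi(\mu)+\mu-\tilde C(\mu,\theta;\gamma)\big]d\pi'\Big)\times\Gamma(\pi)
\]
has a fixed point $(\pi,\gamma)$.

Let $\mu^*(\theta)$ be the left-continuous $F(\theta)$-quantile of the second marginal of $\pi$, extended to $\tl$ by its right limit. This strategy induces the same distribution of targets. By supermodularity it also maximizes the integral, so it is a best response for almost every type. One-sided continuity of $\mu^*$ and continuity of payoffs extend this to every type.
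\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Existence is the case $\gamma_-=\gamma_+$ of Lemma~\ref{lem:median}. Since $\mu^*$ is nondecreasing and $\hat\mu$ is nonincreasing, the types with $\mu^*>\hat\mu$ form an upper interval. Two such types who chose the same target $\mu$ would both satisfy $g'(\mu)+1=C_\mu$, contradicting Lemma~\ref{lem:cost}(3).
\end{proof}

\section{Creation and Separation}\label{apx:create}

We first construct noise families with a soft cap $\bar\mu>0$. For $0<\eps<\min\{1,\bar\mu/3\}$, take a smooth function $\tau$ with $0\le\tau'\le1$, equal to $\mu$ for $\mu\le\bar\mu-\eps$ and constant for $\mu\ge\bar\mu$. Let $r(\mu):=[\mu-(1-\eps)\tau(\mu)]/\eps$, so that $r>0$ and $r'\ge1$. Let $Y$ be a gamma variable with mean one and shape $n\ge1$. Independently of $Y$, set
\begin{equation}\label{eq:cap}
s=\begin{cases}\tau(\mu)\,Y&\text{with probability }1-\eps,\\ r(\mu)\,Y&\text{with probability }\eps.\end{cases}
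\end{equation}
The score has mean $\mu$, full support and a bounded density. If $h$ is the density of $Y$, then $-\partial_\mu H_\mu(s)$ is a combination of the bounded function $uh(u)$ at $u=s/\tau$ and $u=s/r$, with weights $(1-\eps)\tau'/\tau\ge0$ and $\eps r'/r>0$. So Assumption~\ref{a:noise} holds.

\begin{proof}[Proof of Proposition~\ref{prop:create}]
Write $D=D(\theta,\gamma)$, $\hat\mu=\hat\mu(\theta)$ and $q_\theta=F(\theta)$.

\textbf{Part 1: Guaranteed creation.}
If $D=0$, then $\mu^*(\theta)>\mu^\dagger(\theta)\ge\mu_0\ge\hat\mu$, so type $\theta$ creates.

Let $D>0$, so that $\mu_0=\mu^\dagger(\theta)>0$. Use \eqref{eq:cap} with $\bar\mu=\mu_0/2$ and $n=1$. For $\mu\ge\mu_0$, the only part of $1-H_\mu(s)$ that depends on $\mu$ is $\eps\exp(-\eps s/v)$, where $v=\mu-(1-\eps)\tau(\bar\mu)\ge\mu_0/2$. Its second derivative in $\mu$ is $\eps v^{-2}(z^2-2z)\exp(-z)$, with $z=\eps s/v$. By \eqref{eq:g}, on $[\mu_0,\infty)$ the function $g$ varies by at most $\eps R_1$, and $|g''|=O(\eps)$ uniformly in $G$.

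Choose $\eps$ so small that $\eps R_1<D$ and $|g''|<\min_{[\mu_0,\hat\mu]}K''$. This minimum is positive because $\xi''<0$. By \eqref{eq:barrier} and \eqref{eq:br}, $\mu^*(\theta)<\hat\mu$. All types up to $\theta$ thus choose targets in $[\mu_0,\hat\mu]$ and do not create. On that interval they maximize the same strictly concave function $g(\mu)+\mu-K(\mu)$, so they choose the same target.

\textbf{Part 2: Attainable creation.}
By part~1 and $\overline W>0$, we may assume $D>0$. If type $\theta$ creates, then \eqref{eq:barrier}, \eqref{eq:br} and Lemma~\ref{lem:prize} give
\[
D<L(\mu^*(\theta),\theta)\le y(q_\theta)\le\overline W(q_\theta).
\]
This proves the second claim.

Now let $D<\overline W(q_\theta)$. Choose $\bar\mu>\hat\mu$ in the domain of $K$ with $2\eta:=\overline W(q_\theta)-L_0(\bar\mu)>0$. Use \eqref{eq:cap} with $3\eps<\bar\mu-\hat\mu$ and with $n$ so large that $\Pr(\bar\mu|Y-1|\ge\eps/2)\le\eps$. With probability at least $1-2\eps$, a score equals $\tau(\mu)Y$ and differs from $\tau(\mu)$ by less than $\eps/2$. Hence
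\begin{equation}\label{eq:beat}
P(\mu,\mu')\ge1-4\eps\quad\text{whenever }\tau(\mu)\ge\tau(\mu')+\eps .
\end{equation}
Suppose that type $\theta$ does not create in some equilibrium. Let $p$ be the mass of types whose target is at most $\bar\mu-2\eps$, so $p\ge q_\theta$. We derive a contradiction for small $\eps$. The constants in $O(\eps)$ below do not depend on the equilibrium.

First, $g(\bar\mu)\ge\overline W(p)-O(\eps)$. Outside an event of probability at most $2N\eps$, a player at $\bar\mu$ beats every rival whose quantile is below $p$, and every other rival with a smaller draw of $Y$. Being ranked uniformly at random among the rivals above $p$ is worth $\overline W(p)$, since it is equivalent to having a quantile uniform on $[p,1]$ in a ranking by type.

Second, we bound every type's expected prize. A type $q<p$ can raise his target by $\eps$ at an additional loss of at most $K'(\bar\mu)\eps$. By \eqref{eq:overtake} and \eqref{eq:beat}, $y(q)\ge W(q)-O(\eps)$. A type $q>p$ either chooses at least $\bar\mu$ or can reach it at an additional loss $O(\eps)$. So $y(q)\ge\overline W(p)-O(\eps)$.

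Third, the lowest type can deviate to $\bar\mu$, and $L(\bar\mu,\tl)\le L_0(\bar\mu)$ by \eqref{eq:barrier} and Lemma~\ref{lem:cost}(2). Thus for small $\eps$ and all $q$,
\begin{equation}\label{eq:floor}
y(q)\ge y(0)\ge\overline W(q_\theta)-L_0(\bar\mu)-O(\eps)\ge\eta .
\end{equation}
Combining these bounds with $(1-p)\overline W(p)=\int_p^1W$ yields
\[
0=\int_0^1(y-W)\ge\int_0^p(\eta-W)^+-O(\eps).
\]
Since $W(0)=0$, this forces $p=O(\eps)$. The lowest type chooses at most $\hat\mu<\bar\mu-3\eps$. By \eqref{eq:beat}, he beats a given rival with probability at most $p+4\eps$. As $R_N=0$, we get $y(0)\le(N-1)R_1(p+4\eps)=O(\eps)$, contradicting \eqref{eq:floor}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
The effort $b_0(\gamma)$ is continuous and nondecreasing, and tends to infinity with $\gamma$. Therefore $\xi'(b_0;\gamma)=\min\{\xi'(0;\gamma),c'(b_0)\}$ is continuous and nondecreasing, with limits $0$ and $\kappa$. It follows that $D(\tl,\gamma)=0$ exactly when $\gamma\le\underline\gamma$, and that $\underline\gamma=\infty$ exactly when $\kappa\le m(\tl)$.

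If $D(\tl,\gamma)=0$, all types create, and Proposition~\ref{prop:exist} gives separation. Otherwise, continuity of $m$ gives a type $\theta>\tl$ with $D(\theta,\gamma)>0$, and Proposition~\ref{prop:create}(1) gives a noise family under which $[\tl,\theta]$ pools. Part~2 is Proposition~\ref{prop:create}(2) at $\tu$, because some type creates only if $\tu$ does.
\end{proof}

Finally, suppose $D(\tl,\gamma)=0$, as holds for all $\gamma$ when $\kappa\le m(\tl)$. By \eqref{eq:br}, every best response involves creation. If types $\theta>\theta'$ had respective best responses $\mu<\mu'$, then by Lemma~\ref{lem:cost}(3) the move from $\mu$ to $\mu'$ would cost $\theta$ strictly less than it costs $\theta'$. Type $\theta$ would then strictly prefer $\mu'$. So every selection of best responses is monotone.

\section{Screening under Advanced AI}\label{apx:advanced}

\subsection{Two Preliminary Lemmas}

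The target $\mu_0$ is continuous in $\gamma$ and tends to infinity. Put $w_0:=w(\mu_0)$, write targets as $\mu=\mu_0+xw_0$, and define
\[
\ell(x):=L_0(\mu_0+xw_0),\qquad X_R:=2\sqrt{MR_1}+1,\qquad B_R:=2M(X_R+2).
\]

\begin{lemma}\label{lem:window}
Under Assumptions~\ref{a:tech}, \ref{a:noise} and~\ref{a:scale}, fix $X>0$ and $\R$. The following hold for large $\gamma$. Limits are taken as $\gamma\to\infty$ and are uniform over types, targets and rivals' strategies.
\begin{enumerate}
\item On $|x|\le X$, we have $w(\mu)/w_0\to1$, $K'(\mu)\to1$ and $\frac1{2M}\le\ell''\le2M$. Also $\ell(0)=\ell'(0)=0$.
\item The difference $\mu^\dagger(\theta)-\mu_0$ is bounded, and $L(\mu,\theta)-\ell(x)\to0$ on $[\mu^\dagger(\theta),\mu_0+Xw_0]$.
\item Every best response has $0\le x\le X_R$. Raising it by $uw_0$, where $0\le u\le2$, raises the loss by at most $B_Ru+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
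\textbf{Part 1.} Since $w'\to0$, we have $w_0=o(\mu_0)$ and $w(\mu)/w_0\to1$ on $|x|\le X$. For large $\gamma$, $K'$ increases continuously from below $\frac12$ to infinity, and $K'(\mu_0)=1$. On the part of $\{|x|\le X\}$ where $\frac12\le K'\le2$, Assumption~\ref{a:scale} gives $\frac1{2M}\le w_0^2K''\le2M$, and hence $|K'-1|\le2MX/w_0\to0$. So $K'$ cannot reach $\frac12$ or $2$ on $\{|x|\le X\}$, and the bounds hold on the whole set.

\textbf{Part 2.} Choose $\delta,a_0>0$ with $(1+\delta)\nu_a(a_0,\tu)<\kappa$, and put $V:=\nu(a_0,\tu)$. Take $\gamma$ so large that $c'(b_0)>(1+\delta)\nu_a(a_0,\tu)$ and $\mu_0>V$.

Consider a target with $1\le C_\mu(\mu,\theta)\le1+\delta$, so that $\mu\ge\mu_0$. Let $(a,b)$ be its cheapest allocation and $e=a+b$. Then $c'(e)\ge\xi'(b)\ge\xi'(e)$, so $e\ge b_0$. If $a\ge a_0$, then
\[
c'(b_0)\le c'(e)=C_\mu\,\nu_a(a,\theta)\le(1+\delta)\nu_a(a_0,\tu),
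\]
which is false. Hence creation contributes at most $V$, and $\xi(b)\ge\mu-V>0$. Therefore
\begin{equation}\label{eq:sandwich}
K'(\mu-V)\le\frac{c'(b)}{\xi'(b)}\le\frac{c'(e)}{\xi'(b)}=C_\mu(\mu,\theta)\le K'(\mu).
\end{equation}
At $\mu=\mu^\dagger(\theta)$ this gives $\mu^\dagger(\theta)\le\mu_0+V$. On $[\mu^\dagger(\theta),\mu_0+Xw_0]$, part~1 gives $1\le C_\mu\le K'\le1+\delta$. So \eqref{eq:sandwich} applies there, and $0\le K'-C_\mu\le2MV/w_0^2$. Integrating,
\[
0\le\ell(x)-L(\mu,\theta)\le\frac{MV^2}{w_0^2}+\frac{2MVX}{w_0}\longrightarrow0 .
\]

\textbf{Part 3.} Apply parts~1 and~2 with $X=X_R+2$. Since $\ell(X_R)\ge X_R^2/(4M)>R_1$, the loss eventually exceeds $R_1$ at $x=X_R$ and beyond. By \eqref{eq:br}, best responses have $0\le x\le X_R$. The last claim follows from $\ell'\le B_R$ on $[0,X_R+2]$.
\end{proof}

Let $d(\mu,\mu'):=\sup_s|H_\mu(s)-H_{\mu'}(s)|$. This distance satisfies the triangle inequality. By stochastic dominance, it can only grow when the interval between $\mu$ and $\mu'$ is enlarged.

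\begin{lemma}\label{lem:distance}
Let $\mu'>\mu$ with $d(\mu,\mu')\ge\delta>0$. Let $\psi$ be $C^1$ on $[0,1]$, with $\psi'>0$ on $(0,1)$. Then
\[
\int\psi(H_\mu)\,d(H_{\mu'}-H_\mu)\ \ge\ \omega_\psi(\delta):=\min_{0\le u\le1-\delta}\int_u^{u+\delta}(v-u)\psi'(v)\,dv>0 .
\]
Moreover, $\frac12d(\mu,\mu')^2\le P(\mu',\mu)-\frac12\le d(\mu,\mu')$.
\end{lemma}

\begin{proof}
Integration by parts turns the left side into $\int(H_\mu-H_{\mu'})\,d\psi(H_\mu)$, whose integrand is nonnegative. Pick $s_0$ with $H_\mu(s_0)-H_{\mu'}(s_0)\ge\delta$, and let $u=H_{\mu'}(s_0)$. For $s\le s_0$, the integrand is at least $H_\mu(s)-u$. Substitute $v=H_\mu(s)$ and keep only $v\in[u,u+\delta]$. For $\psi(v)=v$, the integral equals $P(\mu',\mu)-\frac12$ and is at most $d(\mu,\mu')$, while $\omega_\psi(\delta)=\delta^2/2$.
\end{proof}

With $Q,Q'$ independent and uniform, every equilibrium therefore satisfies
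\begin{equation}\label{eq:acc}
\tfrac12\,\E\big[d(\mu(Q),\mu(Q'))^2\big]\le A-\tfrac12\le\E\,d(\mu(Q),\mu(Q')).
\end{equation}

\subsection{Equilibrium Regimes}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\textbf{Part 1: Coarse noise implies collapse.}
By Lemma~\ref{lem:distance}, the noise is coarse exactly when $d(\mu,\mu+w(\mu))\to0$. Starting from $\mu_0$, at most $\lceil2X_R\rceil$ steps $\mu\mapsto\mu+w(\mu)$ cover $[\mu_0,\mu_0+X_Rw_0]$, by Lemma~\ref{lem:window}(1). The $d$-diameter of this interval thus tends to zero. It contains all equilibrium targets, so \eqref{eq:acc} gives $\overline A\to\frac12$.

\textbf{Part 1: Collapse requires coarse noise.}
Suppose the noise is not coarse. There are then $\delta>0$ and $\mu_n\to\infty$ with $d(\mu_n,\mu_n')\ge\delta$, where $\mu_n':=\mu_n+w(\mu_n)$. Multiplying the prizes by $t$ multiplies $\omega_W(\delta)$ by $t$, whereas $B_R=O(\sqrt t)$. It therefore suffices to prove $\limsup\overline A>\frac12$ for prizes with
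\begin{equation}\label{eq:large}
\omega_W(\delta)>2B_R .
\end{equation}

Fix $\gamma_-$. For large $n$, all best responses at $\gamma_-$ lie below $\mu_n$. Choose $\gamma_+>\gamma_-$ with $\mu_0(\gamma_+)>\mu_n$, so that all best responses at $\gamma_+$ lie above $\mu_n$. Apply Lemma~\ref{lem:median} with $\tilde\mu=\mu_n$. Neither strict inequality in that lemma can hold. We obtain a capability $\gamma_n$ and an equilibrium in which at least half of the types choose $\mu_n$ or more, and at least half choose $\mu_n$ or less. Best responses are bounded on compact sets of capabilities, so $\gamma_n\to\infty$. Since $\mu_n$ lies between two equilibrium targets, Lemma~\ref{lem:window} gives $w(\mu_n)\le2w_0$ for large $n$.

Suppose that the accuracy of these equilibria tends to $\frac12$ along a subsequence. By \eqref{eq:acc}, $\E\,d(\mu(Q),\mu(Q'))\to0$. For each $q$, with probability at least $\frac12$ the point $\mu_n$ lies weakly between $\mu(q)$ and $\mu(Q')$. Hence
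\[
\E\,d(\mu(Q),\mu_n)\le2\,\E\,d(\mu(Q),\mu(Q'))\longrightarrow0 .
\]
This has two consequences. First, $\sup_s|G-H_{\mu_n}|\to0$. Second, some type chooses a target $\tilde\mu_n\ge\mu_n$ with $d(\tilde\mu_n,\mu_n)\to0$. Eventually $\tilde\mu_n<\mu_n'$, because $d(\mu_n,\mu_n')\ge\delta$.

By \eqref{eq:g}, $|g(\tilde\mu_n)-g(\mu_n)|\le R_1d(\tilde\mu_n,\mu_n)\to0$. Since $W$ is Lipschitz, Lemma~\ref{lem:distance} gives
\[
g(\mu_n')-g(\tilde\mu_n)=\int W(H_{\mu_n})\,d(H_{\mu_n'}-H_{\mu_n})+o(1)\ge\omega_W(\delta)+o(1).
\]
By Lemma~\ref{lem:window}(3), moving to $\mu_n'$ raises this type's loss by at most $2B_R+o(1)$. By \eqref{eq:large}, the deviation is profitable for large $n$, a contradiction. Thus $\liminf_n\overline A(\gamma_n,\R)>\frac12$.

\textbf{Part 2: Fine noise implies perfect sorting.}
Take any sequence of equilibria with $\gamma\to\infty$, and fix $\eps\in(0,1]$. Type $q$ can move to $\mu(q)+\eps w(\mu(q))$ at an additional loss of at most $2\eps B_R+o(1)$. Because $\mu(q)\ge\mu_0\to\infty$, fine noise and \eqref{eq:overtake} give
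\[
y(q)\ge W(q)-2\eps B_R-o(1)
\]
uniformly in $q$. Since $U$ and $Q$ are uniform and $\E[W(U)\mid Q]=y(Q)$,
\[
\E\big[(W(U)-W(Q))^2\big]=2\int_0^1W\,(W-y)\le4\eps R_1B_R+o(1).
\]
As $\eps$ is arbitrary, the left side tends to zero. The inverse of $W$ is uniformly continuous, so $U-Q\to0$ in probability. The order of two players' scores then agrees with the order of their types with probability tending to one.

\textbf{Part 2: Perfect sorting requires fine noise.}
Suppose the noise is not fine. There are $\eps,\delta>0$ and $\mu_n\to\infty$ with $P(\mu_n+\eps w(\mu_n),\mu_n)\le1-\delta$. Choose $\gamma_n\to\infty$ with $\mu_0(\gamma_n)=\mu_n$. Suppose that along a subsequence some equilibria at $\gamma_n$ have $A\to1$.

A player's prize equals his prize under the ranking by type unless he is misordered with some rival. Hence $\int|y-W|\le(N-1)R_1(1-A)\to0$. Since $y$ is monotone and $W$ is continuous, $y(q)\to W(q)$ for each $q\in(0,1)$. Fix such a $q$ with $W(q)<\eps^2/(4M)$, and write $\mu(q)=\mu_0+x(q)w_0$. By Lemma~\ref{lem:window} and \eqref{eq:br},
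\[
\frac{x(q)^2}{4M}\le\ell(x(q))\le y(q)+o(1).
\]
So eventually $x(q)\le\eps$, and all types below $q$ choose targets in $[\mu_n,\mu_n+\eps w(\mu_n)]$. Two such players are misordered with probability at least $\delta$. Thus $1-A\ge\delta q^2$, a contradiction. It follows that $\limsup_n\overline A(\gamma_n,\R)<1$.

\textbf{Part 3: Complete pooling.}
If $\kappa>m(\tu)$, then $\hat b(\tu)\to\infty$ and
\[
K'(\hat\mu(\tu))=\frac{c'(\hat b(\tu))}{m(\tu)}\longrightarrow\frac{\kappa}{m(\tu)}>1 .
\]
By Lemma~\ref{lem:window}(1), eventually $\hat\mu(\tu)>\mu_0+X_Rw_0$. Hence nobody creates, and every type maximizes the same function $g(\mu_0+xw_0)-\ell(x)$ over $[0,X_R]$. Under the additional hypothesis, \eqref{eq:g} gives $w_0^2g''\to0$ on this interval, uniformly in $G$. Since $\ell''\ge1/(2M)$, the common objective is strictly concave for large $\gamma$ and has a unique maximizer.
\end{proof}

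\subsection{Noise of Critical Size}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
\textbf{The limit game.}
Take any $\gamma_n\to\infty$ and any equilibria at $\gamma_n$, with rescaled targets $x_n:[0,1]\to[0,X_R]$. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing function $x$. We work along this subsequence.

If $z_n\to z$, the rescaled score $(s-\mu_0)/w_0$ from target $\mu_0+z_nw_0$ converges in distribution to $z+\sigma Z$, by Lemma~\ref{lem:window}(1). The distribution function of a rival's rescaled score therefore converges to
\[
G_1(v):=\int_0^1\Phi\Big(\frac{v-x(q)}{\sigma}\Big)dq .
\]
The convergence is uniform because $G_1$ is continuous. So the expected prize from $z_n$ converges to $g_1(z):=\E\,W(G_1(z+\sigma Z))$. Also $\ell(z)\to\lambda z^2/2$ locally uniformly.

By Lemma~\ref{lem:window}(2), each $x(q)$ does at least as well as every $z>0$ for the payoff $g_1(z)-\lambda z^2/2$. Continuity covers $z=0$, and negative $z$ are worse than zero. So each $x(q)$ maximizes this payoff over $\mathbb R$; that is, $x$ is an equilibrium of the limit game. Accuracy converges to
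\[
\E\,\Phi\Big(\frac{|x(Q)-x(Q')|}{\sigma\sqrt2}\Big),
\]
which equals $\frac12$ exactly when $x$ is almost everywhere constant. It remains to show that $x$ is not almost everywhere constant in part~1, and that it is in part~2.

\textbf{Part 1.}
Against rivals who all choose $x^*$, the payoff from $x^*+\sigma z$ is $J(z)-\lambda(x^*+\sigma z)^2/2$. The first-order condition at $z=0$ requires $x^*=J'(0)/(\lambda\sigma)$. The gain from deviating is then
\begin{equation}\label{eq:gain}
J(z)-J(0)-J'(0)z-\tfrac12\lambda\sigma^2z^2 .
\end{equation}
If $\lambda\sigma^2<\Lambda(\R)$, this is positive for some $z$. Hence $x$ is not almost everywhere constant.

\textbf{Part 2.}
If $\lambda\sigma^2>\Lambda(\R)$, then \eqref{eq:gain} is negative for all $z\ne0$, so $x^*$ is the unique best response to itself. Let $G_2$ be the distribution function of $x^*+\sigma Z$. Let $S_1\ge0$ be the average payoff advantage of playing $x(Q)$ over $x^*$ against $G_1$. Let $S_2\ge0$ be the average advantage of playing $x^*$ over $x(Q)$ against $G_2$. Put
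\[
\zeta(v):=\int_0^1W'\big(uG_1(v)+(1-u)G_2(v)\big)du .
\]
This function is bounded, and it is nondecreasing because $W$ is convex. Moreover, $W(G_1)-W(G_2)=\zeta\,(G_1-G_2)$. The costs cancel in $S_1+S_2$, so integration by parts gives
\[
S_1+S_2=\int\big[W(G_1)-W(G_2)\big]\,d(G_1-G_2)=-\frac12\int(G_1-G_2)^2\,d\zeta\le0 .
\]
Thus $S_2=0$, which forces $x=x^*$ almost everywhere.
\end{proof}

\end{document}
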